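# An exact convergence criterion for the damped projection method on possibly inconsistent split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Su and Wang proved that a cyclic damped projection method converges strongly for consistent split common fixed point problems with demiclosed directed operators. We study the same iteration without assuming consistency, with the operators used in an arbitrary order. For at least two pairs of metric projections, a fixed step-size and vanishing damping, we find a necessary and sufficient condition on the order, the relaxation and the damping for strong convergence to the minimum-norm generalized solution in every problem that has one. The underlying estimate also recovers the theorem of Cui, Su and Wang. For complete sweeps with monotone or sweepwise constant parameters, it gives an exact result for all firmly nonexpansive operators.

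## 1 Introduction

Let $A:\mathcal H\to\mathcal K$ be a bounded linear operator between real Hilbert spaces. Given closed convex sets $C$ and $Q$, the split feasibility problem [1] asks for $x\in C$ with $Ax\in Q$. Byrne's CQ algorithm [2] converges weakly to a solution. Wang and Xu [3] obtained strong convergence by inserting a damping factor, as in Eicke's method [4]:
$$x_{n+1}=P_C\big[(1-\alpha_n)\big(x_n-\lambda A^*(I-P_Q)Ax_n\big)\big].$$

In the split common fixed point problem of Censor and Segal [5], the set to be reached is
$$\Omega=\{x\in\mathcal H:\ x\in\operatorname{Fix}(U_j),\ Ax\in\operatorname{Fix}(T_j),\ j=1,\dots,p\}.$$
For this problem Cui, Su and Wang [6] introduced the iteration
$$x_{n+1}=(1-\beta_n)x_n+\beta_nU_{i_n}\big[(1-\alpha_n)\big(x_n-\lambda_nA^*(I-T_{i_n})Ax_n\big)\big].\tag{1}$$
They take a cyclic control $\{i_n\}$ and directed operators with $I-U_j$ and $I-T_j$ demiclosed at zero. They prove that $x_n\to P_\Omega(0)$ if $\Omega\neq\emptyset$, $\liminf\beta_n>0$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\{\lambda_n\}$ stays in a compact subset of $(0,2/\|A\|^2)$. Later work, such as [7, 8], admits more general operators, controls and selection rules, but still assumes that a solution exists.

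When the constraints conflict, one usually minimizes a weighted sum of squared distances instead [9, 10]. Combettes [11] and Combettes and Bondon [12] gave strongly convergent methods for this task that use all the sets at every step. The block method of Combettes and Glaudin [13] avoids this by storing an output of each operator.

Sequential methods without such storage are more delicate. Strong under-relaxation leads to least squares solutions for linear systems [14], and De Pierro [15] conjectured that it does so for convex sets. This holds under additional hypotheses [16, 17], but Cominetti, Roshchina and Williamson [18] showed that it fails in $\mathbb R^3$. Tikhonov regularization restores convergence for cyclic and stochastic subgradient-type methods [19, 20], under sufficient conditions in which the step is of smaller order than the regularization parameter.

We determine exactly when damping restores convergence in (1). Fix weights $\omega=(\omega_1,\dots,\omega_p)$ with $\omega_j>0$ and $\sum\omega_j=1$, fix $\lambda>0$ with $\lambda\|A\|^2<2$, and put
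$$V_j=I-\lambda A^*(I-T_j)A,\qquad S=\operatorname{Fix}\Big(\sum_{j=1}^p\omega_jU_jV_j\Big).$$
We call the points of $S$ *generalized solutions*. For consistent problems with directed operators, $S=\Omega$. The least squares solutions of [9] are another special case (Section 4). With $e_1,\dots,e_p$ the standard basis of $\mathbb R^p$, define the *imbalance* of the control by
$$d_1=0,\qquad d_{n+1}=(1-\beta_n)d_n+\beta_n(e_{i_n}-\omega).\tag{2}$$
It does not depend on the operators.

Let $p\ge2$, $\alpha_n\to0$ and $\lambda_n\equiv\lambda$. Theorem 1 shows that $x_n\to P_S(0)$ for all families of projections with $S\ne\emptyset$ if and only if
$$\sum_{n=1}^\infty\alpha_n\beta_n=\infty\qquad\text{and}\qquad\lim_{m\to\infty}\ \sup_{n\ge m}\ \frac{\sum_{l=m}^n\beta_l\|d_l\|^2}{1+\sum_{l=m}^n\alpha_l\beta_l}=0.\tag{3}$$
Nothing else is required of the control or the parameters, and the sets need not be bounded or regular. To our knowledge, no necessary and sufficient condition was previously available. Theorem 1 also allows directed operators whose constraints are met at a generalized solution. Theorem 2, which comes from the same estimate, contains the main theorem of [6].

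Two ideas have antecedents. Comparing the iterates with a moving reference point comes from the analysis of shuffling methods by Mishchenko, Khaled and Richtárik [21]. Motion along a segment of least squares solutions is the mechanism of the counterexample in [18]. The new steps are the imbalance (2), an averaged residual that controls the inactive constraints, and a test problem whose motion bounds the imbalance for every control.

## 2 Preliminary and notation

Throughout, $p\ge2$, $\alpha_n\in[0,1)$, $\beta_n\in[0,1]$ and $\gamma_n=\alpha_n\beta_n$. The letters $M$ and $c$ denote positive constants that are independent of $n$ and may change from line to line.

**Definition 1.** An operator $T$ with $\operatorname{Fix}(T)\neq\emptyset$ is *directed* if $\langle x-Tx,x-z\rangle\ge\|x-Tx\|^2$ for all $x$ and all $z\in\operatorname{Fix}(T)$. Equivalently, $\|Tx-z\|^2\le\|x-z\|^2-\|x-Tx\|^2$. We call $T$ *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

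The fixed point set of a directed operator is closed and convex, and a firmly nonexpansive operator with a fixed point is directed [22]. Nonexpansive operators are demiclosed [23].

For $z\in S$, define the *gaps*
$$b_j=(I-T_j)Az,\qquad h_j=\lambda A^*b_j,\qquad k_j=(I-U_j)(z-h_j),\qquad g_j=h_j+k_j.$$
Then $U_jV_jz=z-g_j$, so $\sum_j\omega_jg_j=0$.

**Definition 2.** The problem is *admissible* if, for some $z\in S$, all the translates $T_j+b_j$ and $U_j+k_j$ are directed and demiclosed. It is *normal* if, in addition,
$$\langle b_j,T_jy-T_jAz\rangle\le0,\qquad\langle k_j,U_jx-U_j(z-h_j)\rangle\le0\tag{4}$$
for all $j$, $x\in\mathcal H$ and $y\in\mathcal K$.

The following three classes are the ones of interest.

- Consistent problems with demiclosed directed operators are normal, since all gaps vanish at $z\in\Omega$.
- Problems with firmly nonexpansive operators and $S\neq\emptyset$ are admissible, since translation preserves firm nonexpansiveness.
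- Problems with metric projections and $S\ne\emptyset$ are normal, since (4) is then the variational inequality of the projection. More generally, each operator may be either a projection or a demiclosed directed operator with zero gap at $z$.

**Lemma 1.** *Let the problem be admissible. Then*
$$S=\{x:\ (I-T_j)Ax=b_j,\ (I-U_j)(x-h_j)=k_j\ \text{for all }j\}.\tag{5}$$
*In particular, $S$ is closed and convex, and the gaps do not depend on $z\in S$. Moreover, let $z\in S$, $x,y\in\mathcal H$, $r=(I-T_j)Ax-b_j$, $q=(I-U_j)y-k_j$ and $\lambda'>0$. Then*
$$\begin{aligned}\|x-z-\lambda'A^*r\|^2&\le\|x-z\|^2-\lambda'(2-\lambda'\|A\|^2)\|r\|^2,\\ \|y-z+h_j-q\|^2&\le\|y-z+h_j\|^2-\|q\|^2.\end{aligned}\tag{6}$$

*Proof.* Let $z$ belong to the right-hand side of (5), as does the point in Definition 2. Then $Az\in\operatorname{Fix}(T_j+b_j)$ and $z-h_j\in\operatorname{Fix}(U_j+k_j)$. Hence $\langle r,Ax-Az\rangle\ge\|r\|^2$, which gives the first inequality. The second is the directedness of $U_j+k_j$.

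Taking $\lambda'=\lambda$ and $y=V_jx$, we get
$$\|U_jV_jx-z+g_j\|^2\le\|x-z\|^2-c(\|r\|^2+\|q\|^2).$$
If $x\in S$, the $\omega$-average of the vectors on the left is $x-z$. Convexity then forces $r=q=0$ for every $j$. This proves one inclusion in (5), and the other is immediate. □

In particular, $S=\Omega$ for consistent problems of the first class. Since directed operators may be discontinuous, we measure residuals by
$$\phi_j(x)=\inf_{x',y'\in\mathcal H}\Big\{\|x-x'\|+\|x-h_j-y'\|+\|(I-T_j)Ax'-b_j\|+\|(I-U_j)y'-k_j\|\Big\}.$$
Each $\phi_j$ is 2-Lipschitz and vanishes on $S$. Put $\phi=\max_j\phi_j$ and $N=\operatorname{span}\{h_j,k_j:1\le j\le p\}$.

**Lemma 2.** *Let the problem be admissible.*

(i) *Let $a\in\mathcal H$, $z=P_S(a)$ and $\eta>0$. There is $L_\eta$ such that, for all $u\in\mathcal H$,*
$$2\langle a-z,u\rangle\le\tfrac12\eta+\tfrac14\|u\|^2+L_\eta\,\phi(z+u)^2.$$

(ii) *If the problem is normal, then $|\langle w,x-z\rangle|\le M\|w\|\phi(x)$ for all $w\in N$, $x\in\mathcal H$ and $z\in S$.*

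*Proof.* (i) Otherwise, choose $u_n$ violating the inequality with $L_\eta=n$. Then $\{u_n\}$ is bounded and $\phi(z+u_n)\to0$. Along a subsequence, $z+u_n\rightharpoonup x$. For each $j$ there are therefore $x_n'\rightharpoonup x$ and $y_n'\rightharpoonup x-h_j$ with $(I-T_j)Ax_n'\to b_j$ and $(I-U_j)y_n'\to k_j$. Demiclosedness and (5) give $x\in S$. But $2\langle a-z,x-z\rangle\ge\eta/2$, which contradicts $z=P_S(a)$.

(ii) First let $z$ be the point in Definition 2. By (4),
$$\langle b_j,Ax'-Az\rangle\le\|b_j\|\,\|(I-T_j)Ax'-b_j\|,\qquad\langle k_j,y'-z+h_j\rangle\le\|k_j\|\,\|(I-U_j)y'-k_j\|.$$
Hence $\langle h_j,x-z\rangle\le M\phi(x)$ and $\langle k_j,x-z\rangle\le M\phi(x)$. Since $\sum_j\omega_j(h_j+k_j)=0$, these upper bounds imply lower bounds of the same form. As $N$ is finite-dimensional, the assertion follows for this $z$. Taking $x\in S$ shows that $N\perp S-S$, so it holds for all $z\in S$. □

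**Definition 3.** A nonnegative sequence $\{c_n\}$ is *negligible* if
$$\lim_{m\to\infty}\sup_{n\ge m}\frac{\sum_{l=m}^nc_l}{1+\sum_{l=m}^n\gamma_l}=0.$$
The control is *fair* if there is $L$ such that, for all large $m$, the inequality $\sum_{l=m}^n\beta_l\ge L$ implies $\sum_{m\le l\le n,\ i_l=j}\beta_l\ge1$ for every $j$.

Sums and positive multiples of negligible sequences are negligible. By telescoping, a nonnegative sequence $\{c_n\}$ is negligible whenever, for large $n$,
$$c_n\le c_n'+t_{n+1}-t_n+\tau_n\gamma_n,\qquad\text{with }\{c_n'\}\text{ negligible},\ t_n\to0,\ \tau_n\to0.\tag{7}$$

**Lemma 3.** *Assume that $\sum\gamma_n=\infty$.*

(i) *Let $\{c_n\}$ be negligible, $\eta>0$, $s_n\ge0$, and $s_{n+1}\le(1-\gamma_n/2)s_n+\eta\gamma_n+c_n$ for large $n$. Then $\limsup s_n\le2\eta$.*

(ii) *Let vectors satisfy $o_{n+1}=(1-\beta_n)o_n+\beta_nf_n$, where $f_n\to0$ and $\{\beta_n\|f_n\|^2\}$ is negligible. Then $\{\beta_n\|o_n\|^2\}$ is negligible.*

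*Proof.* (i) Fix $\delta>0$ and put $\ell=2\eta+4\delta$. For large $m$ and all $n\ge m$, we have $\sum_{l=m}^nc_l\le\delta(1+\sum_{l=m}^n\gamma_l)$. If $s_m,\dots,s_n$ all exceed $\ell$, then
$$s_{n+1}\le s_m+\delta-\delta\sum_{l=m}^n\gamma_l.$$
Thus $s_n\le\ell$ infinitely often. If $m$ is large and $s_{m-1}\le\ell$, then $s_m\le\ell+c_{m-1}\le\ell+2\delta$. Together these bounds give $\limsup s_n\le\ell+3\delta$. Let $\delta\to0$.

(ii) Since $\sum\beta_n=\infty$ and $f_n\to0$, we have $o_n\to0$. Convexity gives $\beta_n\|o_n\|^2\le\beta_n\|f_n\|^2+\|o_n\|^2-\|o_{n+1}\|^2$, and (7) applies. □

**Lemma 4.** *If (3) holds, then $d_n\to0$, $\beta_n\to0$, the control is fair, and $\{\beta_n^3\}$ is negligible.*

*Proof.* Since $d_n+\omega$ is a probability vector, $\|d_{n+1}-d_n\|\le2\beta_n$. Suppose that $\|d_m\|\ge\delta$, where $0<\delta\le1$. Let $n$ be the first index with $\sum_{l=m}^n\beta_l\ge\delta/4$. Then $\|d_l\|\ge\delta/2$ for $m\le l\le n$, so
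$$\sum_{l=m}^n\beta_l\|d_l\|^2\ge\delta^3/16,\qquad\sum_{l=m}^n\gamma_l\le2.$$
By (3), this happens for only finitely many $m$. Hence $d_n\to0$.

Put $\sigma=\min_j\|e_j-\omega\|>0$. By (2), $\sigma\beta_n\le\|d_n\|+\|d_{n+1}\|\to0$. Fairness follows from $d_n\to0$ and
$$\sum_{l=m}^n\beta_l(e_{i_l}-\omega)=d_{n+1}-d_m+\sum_{l=m}^n\beta_ld_l.$$

Finally, let $\Delta_n=\|d_{n+1}\|^3-\|d_n\|^3$. If $\|d_n\|\le\sigma\beta_n/3$, then $\|d_{n+1}\|\ge2\sigma\beta_n/3$ and $\Delta_n\ge\sigma^3\beta_n^3/4$. Otherwise, both $\beta_n^3$ and $|\Delta_n|$ are at most $M\beta_n\|d_n\|^2$. In either case $\beta_n^3\le4\sigma^{-3}\Delta_n+M\beta_n\|d_n\|^2$, and (7) applies. □

## 3 Algorithm and its convergence analysis

**Problem 1.** Find the element of least norm in $S$, whether or not $\Omega$ is empty.

We apply (1) with an arbitrary control $\{i_n\}\subset\{1,\dots,p\}$.

**Theorem 1.** *Fix $p\ge2$, $\omega$, $\lambda$, the control and the parameters, with $\alpha_n\to0$ and $\lambda_n\equiv\lambda$. For problems with $\lambda\|A\|^2<2$, the following statements are equivalent.*

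(a) *Condition (3) holds.*

(b) *For every normal problem and every $x_1$, the sequence (1) converges strongly to $P_S(0)$.*

(c) *The same conclusion holds for every finite-dimensional problem in which $U_j=I$, the $T_j$ are metric projections, and $S\neq\emptyset$.*

For consistent problems the imbalance plays no role, and the step-size may vary.

**Theorem 2.** *Let the $U_j$ and $T_j$ be directed and demiclosed, with $\Omega\ne\emptyset$. Assume that the control is fair, $\alpha_n\to0$, $\sum\alpha_n\beta_n=\infty$, and $0<\underline\lambda\le\lambda_n\le\overline\lambda$ with $\overline\lambda\|A\|^2<2$. Then the sequence (1) converges strongly to $P_\Omega(0)$.*

A cyclic control with $\liminf\beta_n>0$ is fair, so Theorem 2 includes [6, Theorem 1]. Both theorems rest on the following statement.

**Proposition 1.** *Let the problem be admissible and the control fair, with $\alpha_n\to0$ and $\sum\gamma_n=\infty$. Assume either that $\lambda_n\equiv\lambda$, or that all $b_j$ vanish and $\{\lambda_n\}$ is as in Theorem 2. Let $a,v_n,w_n\in\mathcal H$ satisfy*
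$$v_{n+1}=v_n+\beta_n\big(g_{i_n}-\alpha_n(h_{i_n}-a)-w_n\big),\tag{8}$$
*where $v_n\to0$ and $\{\beta_n(\|v_n\|^2+\|w_n\|^2)\}$ is negligible. Assume also either that $w_n\equiv0$, or that the problem is normal and $\{w_n\}\subset N$. Then $x_n\to P_S(a)$.*

*Proof.* Put
$$z=P_S(a),\qquad u_n=x_n-z+v_n,\qquad\varepsilon_n=\|v_n\|+\|w_n\|+\alpha_n(1+\|u_n\|).$$
We consider only large $n$, so that $\alpha_n\le1/2$.

*Step 1: an estimate for $u_n$.* We drop the subscripts $n$ and $i_n$ where no confusion can arise. Let $y$ be the argument of $U$ in (1), and set
$$r=(I-T)Ax_n-b,\qquad q=(I-U)y-k,\qquad\rho^2=\|r\|^2+\|q\|^2,$$
$$X=x_n-z,\qquad X'=X-\lambda_nA^*r,\qquad Y=y-z+h,\qquad D=Y-q-X.$$
Since $\lambda_nA^*b=h$, we have
$$Y=(1-\alpha)X'+\alpha(h-z),\qquad x_{n+1}=x_n+\beta(D-g).$$
By (8), $u_{n+1}=u+\beta(D-f)$ with $f=\alpha(h-a)+w$. Also $D+q=-\lambda_nA^*r-\alpha(X'+z-h)$ and $\|X'\|\le\|X\|\le\|u\|+\|v\|$. Therefore
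$$\|f\|\le M\varepsilon,\qquad\|D\|+\|D+q\|\le M(\rho+\varepsilon).\tag{9}$$

We have $\|Y\|^2\le(1-\alpha)\|X'\|^2+2\alpha\langle h-z,Y\rangle$. Combining this with (6), we obtain a constant $\kappa>0$ such that
$$\|X+D\|^2-\|X\|^2\le-\alpha\|X\|^2-2\kappa\rho^2+2\alpha\langle h-z,Y\rangle.\tag{10}$$
Since $\beta^2\le\beta$ and $u=X+v$,
$$\|u_{n+1}\|^2\le\|u\|^2+\beta\big[\|X+D\|^2-\|X\|^2+2\langle v-f,D\rangle-2\langle u,f\rangle+\|f\|^2\big].$$
Insert (10), and use $Y=u-v+D+q$ and $\|X\|^2\ge\|u\|^2-2\langle u,v\rangle$. The bracket is then at most
$$-\alpha\|u\|^2-2\kappa\rho^2+2\alpha\langle a-z,u\rangle-2\langle u,w\rangle+R,$$
where
$$R=2\alpha\langle u,v\rangle+2\alpha\langle h-z,D+q-v\rangle+2\langle v-f,D\rangle+\|f\|^2.$$
By (9), $R\le M\varepsilon(\rho+\varepsilon)\le\kappa\rho^2+M\varepsilon^2$. Consequently,
$$\|u_{n+1}\|^2\le(1-\gamma_n)\|u_n\|^2+2\gamma_n\langle a-z,u_n\rangle-2\beta_n\langle u_n,w_n\rangle-\kappa\beta_n\rho_n^2+M\beta_n\varepsilon_n^2.\tag{11}$$

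*Step 2: the inactive constraints.* Define probability vectors $\pi_n$ and an averaged residual $\xi_n$ by
$$\pi_1=\omega,\qquad\pi_{n+1}=(1-\tfrac12\beta_n)\pi_n+\tfrac12\beta_ne_{i_n},\qquad\xi_n=\sum_j\pi_{n,j}\,\phi_j(z+u_n).$$
For large $n$, take the largest $m$ with $\sum_{l=m}^{n-1}\beta_l\ge L$. This sum is at most $L+1$. Fairness and the inequality $1-t/2\ge e^{-t}$ on $[0,1]$ give $\pi_{n,j}\ge\frac12e^{-L-1}$ for every $j$. Thus
$$\phi(z+u_n)\le M\xi_n.\tag{12}$$

Choose $x'=x_n$ and $y'=y$ in the definition of $\phi_{i_n}$. Since $x_n-h-y=-(D+q)$, (9) gives $\phi_{i_n}(z+u_n)\le M(\rho_n+\varepsilon_n)$. It also gives $\|u_{n+1}-u_n\|\le M\beta_n(\rho_n+\varepsilon_n)$. As the $\phi_j$ are 2-Lipschitz,
$$\xi_{n+1}\le(1-\tfrac12\beta_n)\xi_n+\tfrac12\beta_nM(\rho_n+\varepsilon_n).$$
By convexity, there is a constant $M_0$ with
$$\xi_{n+1}^2\le(1-\tfrac12\beta_n)\xi_n^2+M_0\beta_n(\rho_n^2+\varepsilon_n^2).\tag{13}$$

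*Step 3: convergence.* Put $\delta=\kappa/M_0$ and $s_n=\|u_n\|^2+\delta\xi_n^2$. Either $w_n=0$, or Lemma 2(ii) and (12) apply. In both cases,
$$2|\langle u_n,w_n\rangle|\le M\|w_n\|\xi_n\le\tfrac18\delta\xi_n^2+M\varepsilon_n^2.$$
Adding $\delta$ times (13) to (11) gives
$$s_{n+1}\le s_n-\gamma_n\|u_n\|^2-\tfrac38\delta\beta_n\xi_n^2+2\gamma_n\langle a-z,u_n\rangle+M\beta_n\varepsilon_n^2.$$

Fix $\eta>0$. Since $\alpha_n\to0$, Lemma 2(i) and (12) show that, for large $n$,
$$2\gamma_n\langle a-z,u_n\rangle\le\tfrac12\eta\gamma_n+\tfrac14\gamma_n\|u_n\|^2+\tfrac18\delta\beta_n\xi_n^2.$$
For the same reason,
$$M\beta_n\varepsilon_n^2\le\tfrac12\eta\gamma_n+\tfrac14\gamma_n\|u_n\|^2+c_n,$$
where $c_n$ is a constant multiple of $\beta_n(\|v_n\|^2+\|w_n\|^2)$. Using $\beta_n/4\ge\gamma_n/2$, we arrive at
$$s_{n+1}\le(1-\gamma_n/2)s_n+\eta\gamma_n+c_n.$$
Lemma 3(i) yields $\limsup s_n\le2\eta$. Since $\eta$ is arbitrary, $u_n\to0$, and hence $x_n\to z$. □

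*Proof of Theorem 2.* All gaps vanish and $S=\Omega$. Apply Proposition 1 with $a=v_n=w_n=0$. □

*Proof of Theorem 1.* **(a) ⇒ (b).** Take
$$a=0,\qquad v_n=\sum_jd_{n,j}g_j,\qquad w_n=v_n-\alpha_nh_{i_n}\in N.$$
By (2) and $\sum_j\omega_jg_j=0$, we have $v_{n+1}=(1-\beta_n)v_n+\beta_ng_{i_n}$, which is (8). By Lemma 4, the control is fair and $v_n\to0$. Moreover,
$$\beta_n(\|v_n\|^2+\|w_n\|^2)\le M\beta_n\|d_n\|^2+M\alpha_n\gamma_n,$$
which is negligible. Proposition 1 applies.

**(b) ⇒ (c).** The problems in (c) are normal.

**(c) ⇒ (a).** If all $U_j$ and $T_j$ are the identity, then $x_{n+1}=(1-\gamma_n)x_n$ with $\gamma_n<1$. So (c) forces $\sum\gamma_n=\infty$. The second half of (3) will follow from one further problem.

*Step 1: a family of cones.* Let $E$ be a Euclidean space and $0\neq g\in E$. Let $\Pi_g$ be the orthogonal projection onto $g^\perp$, and put $\ell(\zeta)=\langle\zeta+g,g\rangle/\|g\|$. The set
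$$Q(g)=\{(\zeta,t)\in E\times\mathbb R:\ t\ge-1,\ \ell(\zeta)\le0,\ \|\Pi_g\zeta\|^2\le-2(t+1)\ell(\zeta)\}$$
is a translate of a rotated second-order cone, so it is closed and convex. For $t\ge-1$, the projection of $(0,t)$ onto the half-space $\{\ell\le0\}$ is $(-g,t)\in Q(g)$. Hence $P_{Q(g)}(0,t)=(-g,t)$.

We claim that, for $(\zeta,t)$ near the origin, the point $(\zeta',t')=P_{Q(g)}(\zeta,t)$ satisfies
$$\|\zeta'-\zeta+g\|\le\|\zeta\|,\qquad t'-t\ge c\|\Pi_g\zeta\|^2.\tag{14}$$
The first inequality follows by applying the nonexpansive map $I-P_{Q(g)}$ to $(\zeta,t)$ and $(0,t)$. For the second, note that near $(-g,0)$ the set is described by the smooth constraint
$$\ell(\zeta')+\frac{\|\Pi_g\zeta'\|^2}{2(t'+1)}\le0,$$
whose gradient does not vanish. There is therefore a multiplier $m\ge0$ with
$$\zeta-\zeta'=m\Big(\frac g{\|g\|}+\frac{\Pi_g\zeta'}{t'+1}\Big),\qquad t'-t=\frac{m\|\Pi_g\zeta'\|^2}{2(t'+1)^2}=\frac{m\|\Pi_g\zeta\|^2}{2(t'+1+m)^2}.$$
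As $(\zeta,t)\to0$, we have $m\to\|g\|$ and $t'\to0$. This proves (14).

*Step 2: the test problem.* Let $\mathcal H=E\times\mathbb R$ and $U_j=I$.

If $p\ge3$, take
$$E=\Big\{\zeta\in\mathbb R^p:\sum_j\zeta^{(j)}=0\Big\},\qquad g_j=\omega_j^{-1}\Big(e_j-\frac1p\sum_le_l\Big),\qquad V_j=P_{Q(g_j)}.$$
These $V_j$ arise from $A=\lambda^{-1/2}I$ and the projections $T_j$ onto $\lambda^{-1/2}Q(g_j)$.

If $p=2$, take
$$E=\mathbb R^2,\qquad g_1=e_1/\omega_1,\qquad g_2=-e_1/\omega_2,\qquad V_j=\tfrac12\big(P_{Q(g_j+e_2)}+P_{Q(g_j-e_2)}\big).$$
These arise from $Ax=(2\lambda)^{-1/2}(x,x)$ and the projections $T_j$ onto $(2\lambda)^{-1/2}\big(Q(g_j+e_2)\times Q(g_j-e_2)\big)$.

In both cases $\lambda\|A\|^2=1$ and $V_j0=(-g_j,0)$. The only linear relations among the $g_j$ are the multiples of $\sum\omega_jg_j=0$. In particular $0\in S$, so (c) gives $x_n=(\zeta_n,t_n)\to0$.

Put $\chi_n=\|\Pi_{g_{i_n}}\zeta_n\|^2$ if $p\ge3$, and $\chi_n=\|\zeta_n\|^2$ if $p=2$. In the latter case, $g_j+e_2$ and $g_j-e_2$ are not parallel. Thus, in both cases, (1) and (14) give for large $n$
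$$t_{n+1}\ge(1-\gamma_n)t_n+c\beta_n\chi_n,\tag{15}$$
$$\zeta_{n+1}=\zeta_n-\beta_ng_{i_n}+\beta_n\theta_n,\qquad\|\theta_n\|\le\|\zeta_n\|+M\alpha_n.\tag{16}$$
Since $t_n\to0$, (15) and (7) show that $\{\beta_n\chi_n\}$ is negligible.

*Step 3: $\{\beta_n\|\zeta_n\|^2\}$ is negligible.* Only $p\ge3$ needs an argument. Consider the cubic form $J(\zeta)=\sum_j(\zeta^{(j)})^3$. The quadratic form $\zeta\mapsto\langle\nabla J(\zeta),g_j\rangle$ takes at $g_j$ the value
$$3J(g_j)=3\omega_j^{-3}(p-1)(p-2)p^{-2}>0.$$
Splitting $\zeta$ along $g_j$ and $g_j^\perp$, we obtain
$$\langle\nabla J(\zeta),g_j\rangle\ge c\|\zeta\|^2-M\|\Pi_{g_j}\zeta\|^2.$$
Integrate this along the segment from $\zeta_n-\beta_ng_{i_n}$ to $\zeta_n$, on which $\Pi_{g_{i_n}}$ is constant. We have
$$\int_0^\beta\|\zeta-sg_j\|^2ds=\beta\big(\|\zeta\|^2-\beta\langle\zeta,g_j\rangle+\tfrac13\beta^2\|g_j\|^2\big)\ge c\beta(\|\zeta\|^2+\beta^2).$$
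It follows that
$$J(\zeta_n)-J(\zeta_n-\beta_ng_{i_n})\ge c\beta_n(\|\zeta_n\|^2+\beta_n^2)-M\beta_n\chi_n.$$
By (16),
$$|J(\zeta_{n+1})-J(\zeta_n-\beta_ng_{i_n})|\le M\|\theta_n\|\beta_n(\|\zeta_n\|^2+\beta_n^2).$$
Since $\theta_n\to0$, for large $n$ we get
$$c\beta_n\|\zeta_n\|^2\le J(\zeta_n)-J(\zeta_{n+1})+M\beta_n\chi_n.$$
As $J(\zeta_n)\to0$, the claim follows from (7).

*Step 4: the imbalance.* Put $v_n=\sum_jd_{n,j}g_j$ and $o_n=\zeta_n+v_n$. By (2) and (16),
$$o_{n+1}=(1-\beta_n)o_n+\beta_n(\zeta_n+\theta_n).$$
Step 3, (16) and Lemma 3(ii) show that $\{\beta_n\|o_n\|^2\}$ is negligible. Hence so is $\{\beta_n\|v_n\|^2\}$. The map $d\mapsto\sum_jd_jg_j$ has kernel $\mathbb R\omega$, so it is injective on the hyperplane $\sum_jd_j=0$. This hyperplane contains every $d_n$. Therefore $\|d_n\|\le M\|v_n\|$, and (3) follows. □

**Remark 1.** Some restriction on the operators is needed when $\Omega=\emptyset$. On $\mathbb R$, take $p=2$, equal weights, $T_j=I$ and
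$$U_1x=x-\vartheta(x)(x+1),\qquad U_2x=x-\tfrac13(x-1).$$
Here $\vartheta$ equals $1$ on $(-\infty,-\frac12]$, equals $\frac19$ on $[\frac12,\infty)$, and is affine in between. Both operators are continuous and directed. Yet $S=\{-\frac12,\frac12\}$ has no unique element of least norm.

## 4 Some applications

We begin with the multiple-set split feasibility problem. In this section $\lambda_n\equiv\lambda$.

**Problem 2.** Given nonempty closed convex sets $C_j\subset\mathcal H$ for $j\le p'$ and $Q_j\subset\mathcal K$ for $p'<j\le p$, find the minimizer of least norm of
$$\Phi(x)=\frac12\sum_{j\le p'}\omega_j\operatorname{dist}(x,C_j)^2+\frac\lambda2\sum_{j>p'}\omega_j\operatorname{dist}(Ax,Q_j)^2.$$

Choose $(U_j,T_j)=(P_{C_j},I)$ for $j\le p'$ and $(U_j,T_j)=(I,P_{Q_j})$ for $j>p'$. Then $I-\sum\omega_jU_jV_j=\nabla\Phi$, so $S=\operatorname{argmin}\Phi$. The next result therefore applies to Problem 2.

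**Theorem 3.** *Let all $U_j$ and $T_j$ be metric projections, let $\alpha_n\to0$, and assume (3). If $S\ne\emptyset$, the sequence (1) converges strongly to $P_S(0)$. If $S=\emptyset$, it is unbounded.*

*Proof.* The first assertion is part of Theorem 1. For the second, suppose that $\{x_n\}$ is bounded. The operators $U_jV_j$ are nonexpansive, so $F_j=I-U_jV_j$ is monotone and Lipschitz. Put $F=\sum\omega_jF_j$ and fix $y\in\mathcal H$. We have $x_{n+1}=x_n-\beta_nF_{i_n}x_n+O(\gamma_n)$, and $\beta_n\to0$ by Lemma 4. Monotonicity gives
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-2\beta_n\langle F_{i_n}y,x_n-y\rangle+o(\beta_n).$$

Let $v_n=\sum_jd_{n,j}F_jy$, which tends to zero. By (2), $\beta_nF_{i_n}y=\beta_nFy+v_{n+1}-v_n+\beta_nv_n$. Hence
$$\beta_n\langle F_{i_n}y,x_n-y\rangle=\beta_n\langle Fy,x_n-y\rangle+\langle v_{n+1},x_{n+1}-y\rangle-\langle v_n,x_n-y\rangle+o(\beta_n).$$
Let $\bar x$ be a weak cluster point of the means $\sum_{l\le n}\beta_lx_l/\sum_{l\le n}\beta_l$. Summing the last two displays shows that $\langle Fy,\bar x-y\rangle\le0$ for every $y$. Following Minty's argument, take $y=\bar x-sF\bar x$, divide by $s$ and let $s\downarrow0$. This gives $F\bar x=0$, so $S\neq\emptyset$. □

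We say that (1) runs in *regular sweeps* if the following hold:

- $\omega_j=1/p$ for all $j$;
- each block $\{kp+1,\dots,kp+p\}$ of steps uses every index once, in an order that may vary;
- the sequences $\{\alpha_n\}$ and $\{\beta_n\}$ are both nonincreasing or both constant on each block.

In this case normality can be dropped. For an admissible problem, write $\bar h=\sum_j\omega_jh_j$.

**Theorem 4.** *Let (1) run in regular sweeps, with $\alpha_n\to0$. The following statements are equivalent.*

(a) *Condition (3) holds.*

(b) *$\sum\alpha_n\beta_n=\infty$, and $\{\beta_n^3\}$ is negligible.*

(c) *For every problem with firmly nonexpansive $U_j,T_j$ and $S\ne\emptyset$, and for every $x_1$, we have $x_n\to P_S(\bar h)$.*

*If the $T_j$ are metric projections, then $P_S(\bar h)=P_S(0)$.*

*Proof.* Suppose that the $T_j$ are projections and $z,z'\in S$. By (5),
$$\langle b_j,Az'-Az\rangle=\langle b_j,T_jAz'-T_jAz\rangle\le0.$$
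By symmetry, equality holds. Thus $\bar h\perp S-S$, which proves the last assertion. Now (c) ⇒ (a) follows from Theorem 1, and (a) ⇒ (b) from Lemma 4.

Assume (b). Then $\beta_n\to0$. The series
$$B_n=-\sum_{l\ge n}\beta_l(e_{i_l}-\omega),\qquad G_n=-\sum_{l\ge n}\gamma_l(e_{i_l}-\omega)$$
converge, and $\|B_n\|+\|G_n\|\le M\beta_n$. For monotone parameters this follows from Abel summation. For blockwise constant parameters it holds because complete blocks sum to zero.

The sequence $o_n=d_n-B_n$ satisfies $o_{n+1}=(1-\beta_n)o_n-\beta_nB_n$. Lemma 3(ii) therefore gives (3), and the control is fair by Lemma 4. Finally, (8) holds with
$$a=\bar h,\qquad w_n=0,\qquad v_n=\sum_j(B_{n,j}g_j-G_{n,j}h_j).$$
Since $\|v_n\|\le M\beta_n$, Proposition 1 gives (c). □

**Remark 2.** By Lemma 4, condition (b) of Theorem 4 is necessary for (3) under every control and every choice of weights. So, for parameters of the above kinds, no order of the operators works on a larger range than the cyclic one. In particular, $\beta_n^2=o(\alpha_n)$ and $\sum\alpha_n\beta_n=\infty$ suffice for regular sweeps with vanishing damping, while the conditions in [19] require $\beta_n=o(\alpha_n)$ for a nonsmooth problem. For firmly nonexpansive operators outside regular sweeps, we do not claim an exact criterion.

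Our last result shows how much the order matters.

**Corollary 5.** *Let $\alpha_n=(n+1)^{-\mu}$ and $\beta_n=n^{-\nu}$, with $\mu,\nu>0$.*

(i) *For regular sweeps, (3) holds if and only if $\mu+\nu\le1$ and $\mu<2\nu$.*

(ii) *For independent indices with law $\omega$, (3) holds almost surely if $\mu+\nu\le1$ and $\mu<\nu$. Otherwise it fails almost surely.*

*Proof.* The condition $\sum\gamma_n=\infty$ means $\mu+\nu\le1$, which we now assume. Part (i) follows from Theorem 4, since $\beta_n^3=o(\gamma_n)$ if $\mu<2\nu$, and $\beta_n^3\ge\gamma_n$ otherwise.

For (ii), write
$$d_{n+1}=\sum_{m\le n}c_{m,n}(e_{i_m}-\omega),\qquad c_{m,n}=\beta_m\prod_{l=m+1}^n(1-\beta_l).$$
Since $\beta_{m+1}^{-1}-\beta_m^{-1}\le1$, the coefficients are nondecreasing in $m$. Their sum is at most one, so $\sum_mc_{m,n}^2\le\beta_n$. Hoeffding's inequality and the Borel–Cantelli lemma give $\|d_n\|^2=O(\beta_n\log n)$ almost surely. If $\mu<\nu$, this is $o(\alpha_n)$, and (3) holds.

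If $\mu\ge\nu$, then $\gamma_n\le\beta_n^2$ and $\Gamma_n:=\sum_{l\le n}\beta_l^2\to\infty$. Squaring (2) and summing, with $\sigma$ as in Lemma 4, we find
$$\sigma^2\Gamma_n\le\|d_{n+1}\|^2+2\sum_{l\le n}\beta_l\|d_l\|^2-2\sum_{l\le n}\beta_l(1-\beta_l)\langle d_l,e_{i_l}-\omega\rangle.$$
The last sum is a martingale with increments $O(\beta_l)$. Since $\sum\beta_l^2/\Gamma_l^2<\infty$, it is $o(\Gamma_n)$ almost surely, by martingale convergence and Kronecker's lemma. As $\{d_n\}$ is bounded, almost surely
$$\sum_{l\le n}\beta_l\|d_l\|^2\ge c\,\Gamma_n\ge c\sum_{l\le n}\gamma_l\qquad\text{for large }n.$$
This is incompatible with (3). □
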